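\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}{\textsc{Fab}}
\newcommand{\ind}[1]{\llbracket#1\rrbracket}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bB}{\bar{B}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hg}{\hat{g}}

\title{Realised Fairness with Priced Backlogs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the requirement that the decisions a learner actually makes be fair, we study contextual bandits in which the contexts, the losses and the long-term constraints are all adversarial. We compete with every expert that never overshoots a constraint by more than $B$ on any interval of trials. With bandit feedback on both losses and constraints, and with no Slater condition, our algorithm has the regret of \textsc{Exp4} and a constraint violation of $\tO(B+\sqrt{T})$. Earlier bounds for such comparators multiply powers of $B$ and $T$. It follows that statistical parity and equalized odds can be enforced on the realised decisions, at all times and for overlapping groups, with no distributional assumption, provided that the shares of the groups are stable. When the comparator is a mixture of experts the term $B$ becomes $B^{2/3}T^{1/3}$, and in $d$-dimensional online convex optimisation it becomes $\min\{B\sqrt{d},B^{2/3}T^{1/3}\}$. We prove that all three terms are optimal up to logarithmic factors.
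\end{abstract}

\section{Introduction}

When a sequence of decisions about people is audited, what is examined is the record of those decisions. The record has \emph{statistical parity} if, for every protected group $c$ and action $a$:
\[
\frac{\#\{\text{members of $c$ who were given $a$}\}}{\#\{\text{members of $c$}\}}\approx\frac{\#\{\text{individuals who were given $a$}\}}{\#\{\text{individuals}\}}
\]
It has \emph{equalized odds} \cite{HPS16} if this holds among the individuals of each true class.

The algorithm \textsc{Few} of Pasteris, Hicks and Mavroudis \cite{PHM24} attains the regret of \textsc{Exp4} \cite{ACFS02} on adversarial sequences, using on each trial a policy that has statistical parity with respect to a given target distribution. On an adversarial sequence this does not make the record fair. Suppose there are two groups and two contexts, and that the target is uniform. The policy that accepts exactly the first context is then fair. If the first group always arrives with the first context, the second group always arrives with the second, and the losses penalise every departure from this policy, then any algorithm that competes with it accepts almost all of one group and almost none of the other.

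This paper asks for the record itself to be fair at all times. This is a case of online learning with adversarial \emph{long-term constraints}: each action adds a signed amount to some running totals, and the totals must stay small. It is impossible to compete with the comparators that satisfy such constraints only at the end \cite{MTY09}, and there is a related impossibility result for equalized odds \cite{BGLS18}. Square-root bounds are known when the comparator is feasible on every single trial \cite{SV24}, and when the constraints are stochastic \cite{YNW17,YLL26}. Neither case covers a fair classifier on an adversarial sequence, since every one of its decisions moves the totals up or down.

We therefore hold the comparator to the same kind of standard as the learner. Its \emph{burst}, which is the largest amount it adds to a total over any interval, must be at most $B$. The value $B=0$ gives feasibility on every trial, and $B=T$ includes the impossible case. The most relevant value is $B\approx\sqrt{T}$, which is what sampling noise does to a perfectly fair classifier.

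We give a meta-algorithm \alg\ (\textbf{F}airness via \textbf{A}udited \textbf{B}acklogs). Against $N$ experts it has the regret of \textsc{Exp4}, with no dependence on $B$ or on the number of constraints. Showing only the dependence on $B$ and $T$, its violation is $\tO(B+\sqrt{T})$. Hence adversarial constraints with $B\approx\sqrt{T}$ admit the same rate in $T$ as i.i.d.\ constraints. \alg\ needs only bandit feedback, on both losses and constraints, and needs no strictly feasible action. Against mixtures of experts, which are the comparators of \cite{PHM24}, the term $B$ becomes $B^{2/3}T^{1/3}$. We show that both terms are necessary, even for statistical parity between two groups with full information. So mixtures are polynomially harder than single experts, although without constraints they are no harder.

It is instructive to see why the usual primal-dual method falls short. That method keeps a price $\lambda_t$ for each constraint and charges each expert for trial $t$ at the price $\lambda_t$. To hold the violation near $v$ the price must be able to move by about $1/v$ per trial. A comparator with burst $B$ can then be charged about $BT/v$ in total. The best balance is $\sqrt{BT}$, which is $T^{3/4}$ when $B=\sqrt{T}$. \alg\ discards old prices. It charges each expert for its \emph{current backlog} at the \emph{current} price, and it sets the price by comparing the learner's totals with the backlogs of the experts being followed. The price and the weights are chosen to \emph{jointly maximise} one function. This function has a bilinear term, but because the backlogs are bounded it is still jointly concave.

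The closest work on constrained optimisation is \cite{LDPSM19}, whose comparator is feasible on every window of $W$ trials and so has burst at most $W$. For a parameter $v$ it obtains regret $\cO(WT/v+\sqrt{T})$ and violation $\cO(\sqrt{vT})$, which balance at $T^{5/6}$ when $W=\sqrt{T}$. For the same comparators but without losses, \cite{SV24} obtains violation $\cO(\sqrt{WT})$. In this setting \alg\ has regret $\cO(\sqrt{T})$ and violation $\tO(W+\sqrt{T})$ in every dimension. Appendix \ref{related} covers other related work and the sources of the tools we borrow.

\section{Notation}

We write $[n]:=\{1,\dots,n\}$, and $\ind{P}$ for the indicator of a predicate $P$. The set of distributions on a finite set $\mathcal{S}$ is $\Delta_{\mathcal{S}}$. Shannon entropy is $H$ and relative entropy is $\operatorname{KL}$. Inequalities between vectors and the positive part $[\cdot]_+$ are coordinatewise. A function $\Psi$ is \emph{strongly convex} in a norm $\|\cdot\|$ if for all $z,z'$ and $\alpha\in[0,1]$:
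\[
\Psi(\alpha z+(1-\alpha)z')\leq\alpha\Psi(z)+(1-\alpha)\Psi(z')-\tfrac12\alpha(1-\alpha)\|z-z'\|^2
\]
By Pinsker's inequality $-H$ and $\KL{\cdot}{\vartheta}$ are strongly convex in $\|\cdot\|_1$. There are $T\geq2$ trials and $m$ constraints, and $\delta\in(0,1)$ is a failure probability. The notation $\tO$ hides powers of $\ln(mT/\delta)$. As in \cite{PHM24}, the two players are called Learner and Nature.

\section{Fundamental Concepts}

\subsection{Experts and Mixtures}

We have a set $\cA$ of $K\geq2$ actions, an arbitrary set of contexts, and a set $\cH$ of $N\geq2$ \emph{experts}. On context $x$ the expert $e$ chooses action $a$ with probability $e(x,a)$. A \emph{mixture} is some $\theta\in\Delta_{\cH}$, for which we write $\theta(x,a):=\sum_e\theta(e)e(x,a)$. We identify an expert with the point mass on it. An \emph{inductive bias} is a mixture $\vartheta$ of full support, and it gives $\theta$ the complexity $\KL{\theta}{\vartheta}$.

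\subsection{Bursts and Backlogs}

The \emph{burst} of a sequence $u_1,\dots,u_T\in\mathbb{R}^m$ is the maximum of $\sum_{t\in I}u_{t,j}$ over all $j\in[m]$ and all intervals $I\subseteq[T]$, including the empty one. Its \emph{backlog} is defined by:
\[
d_0:=0~~~~~;~~~~~d_t:=[d_{t-1}+u_t]_+
\]
By induction, $d_{t,j}$ is the largest sum of a (possibly empty) suffix of $u_{1,j},\dots,u_{t,j}$. So the burst is at most $B$ if and only if the backlog always lies in $[0,B]^m$.

\subsection{Disparity and Drift}

We have $M$ protected groups, which may overlap, and $\chi_t(c)\in\{0,1\}$ indicates whether the individual of trial $t$ is in group $c$. This individual also has a label $y_t$ in a finite set $\mathcal{Y}$. For statistical parity there is only one label, and for equalized odds the label is the true class. Let $\mathcal{T}_{t,y}:=\{s\in[t]\,|\,y_s=y\}$ and let $\bar\chi_{t,y}(c)$ be the mean of $\chi_s(c)$ over $s\in\mathcal{T}_{t,y}$ (zero if the set is empty). The \emph{disparity} of a sequence $u_1,\dots,u_T\in\Delta_{\cA}$ is:
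\[
\max_{t,y,c,a}\Big|\sum_{s\in\mathcal{T}_{t,y}}(\chi_s(c)-\bar\chi_{t,y}(c))\,u_s(a)\Big|
\]
For an expert we take $u_s(a):=e(x_s,a)$, and for Learner we take $u_s(a):=\ind{a_s=a}$. The sum is then the number of members of $c$ with label $y$ who were given $a$, minus the number there would be under exact parity.

We say that the \emph{drift} is at most $B$ if there are \emph{shares} $\mu(y,c)\in[0,1]$ with $|\sum_{s\in\mathcal{T}_{t,y}}(\chi_s(c)-\mu(y,c))|\leq B$ for all $t,y,c$. Some bound on the drift is needed. Suppose that one group fills the first half of the trials with zero losses, and that another fills the second half, where the losses favour an action chosen by a coin. The constant experts have zero disparity, but Learner must incur linear regret or linear disparity.

\section{Main Results}

\subsection{Constrained Bandits}

The \emph{constrained bandit problem} is the following game. On trial $t\in[T]$:
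\begin{enumerate}
\item Nature, knowing the past, chooses a context $x_t$, a loss function $\ell_t:\cA\to[0,1]$ and a constraint function $g_t:\cA\to[-1,1]^m$. Learner sees $x_t$.
\item Learner chooses $p_t\in\Delta_{\cA}$ and draws $a_t$ from it.
\item Learner sees $\ell_t(a_t)$ and $g_t(a_t)$.
\end{enumerate}
For a mixture $\theta$ let $\ell_t(\theta):=\sum_a\theta(x_t,a)\ell_t(a)$, and define $g_t(\theta)$ in the same way. The burst of $\theta$ is that of $g_1(\theta),\dots,g_T(\theta)$. The \emph{regret} and the \emph{violation} are:
\[
R(\theta):=\sum_{t\in[T]}(\ell_t(a_t)-\ell_t(\theta))~~~~~;~~~~~V:=\max_{\tau\in[T]}\max_{j\in[m]}\sum_{t\in[\tau]}g_{t,j}(a_t)
\]
Learner is given a tolerance $B\in[1,T]$. Given a complexity bound $\Phi$ we write:
\[
U:=\sqrt{KT(\Phi+\ln(3/\delta))}
\]

\begin{theorem}\label{thexp}
Let $\Phi:=\ln N$. With probability at least $1-\delta$, \alg\ has $R(e)\leq10U+1$ for every expert $e$ with burst at most $B$ and, if there is such an expert:
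\[
V\in\cO\Big((B+U\ln(mT))\sqrt{\ln(N)\ln(m+1)}\,\ln(T)\Big)
\]
\end{theorem}

As an example, suppose that $g_t(e)$ has non-positive conditional mean on every trial. By Azuma's inequality, $e$ has burst at most $\sqrt{2T\ln(mT^2/\delta)}$ with probability $1-\delta$. Corrupting $C$ of the trials adds at most $2C$ to the burst. So stochastic constraints, with or without a known amount of corruption, are a special case.

\begin{theorem}\label{thmix}
Take an inductive bias $\vartheta$ and any $\Phi\geq1$. With probability at least $1-\delta$, \alg\ has $R(\theta)\leq10U+1$ for every mixture $\theta$ with $\KL{\theta}{\vartheta}\leq\Phi$ and burst at most $B$ and, if there is such a mixture:
\[
V\in\tO\Big(\Phi^{1/6}(mKT)^{1/3}(B+U)^{2/3}\Big)
\]
\end{theorem}

Here the individual experts in the mixture may have linear burst.

\subsection{Fair Decisions}

We consider two kinds of feedback, in addition to $\ell_t(a_t)$. In the first, the label and the group memberships are revealed by the end of each trial, and the shares are unknown. In the second, called \emph{one-sided}, the actions are to accept and to reject, the label and memberships are revealed only on acceptance, and the shares are known. In both, Nature fixes the label and memberships before $a_t$ is drawn.

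\begin{theorem}\label{thfair}
Suppose that the drift is at most $B$. Under either kind of feedback, with probability at least $1-\delta$, \alg\ has $R(e)\in\cO(\sqrt{KT\ln(N/\delta)})$ for every expert $e$ with disparity at most $B$, and its own disparity is in:
\[
\tO\Big(B\sqrt{\ln N}+\sqrt{KT}\ln N\Big)
\]
where the hidden logarithms have $m=2MK|\mathcal{Y}|$.
\end{theorem}

If the individuals happen to be i.i.d.\ then, with high probability, $B\in\tO(\sqrt{T})$ bounds both the drift and the disparity of any given expert that is fair on the population. The theorem says that these two consequences of independence are all that is needed for square-root regret and disparity.

\subsection{Constrained Convex Optimisation}

Here Learner chooses $a_t$ in a compact convex set $\cK\subset\mathbb{R}^d$ of Euclidean diameter at most $1$. The functions $\ell_t:\cK\to[0,1]$ and $g_{t,j}:\cK\to[-1,1]$ are convex. After acting, Learner sees their values at $a_t$ and subgradients there of norm at most $1$. Regret, violation and burst are defined as before, with points of $\cK$ as comparators.

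\begin{theorem}\label{thoco}
\alg\ has $R(\theta)\leq\sqrt{T}+2$ for every $\theta\in\cK$ with burst at most $B$ and, if there is such a point:
\[
V\in\tO\Big(\sqrt{T}+\min\big\{B\sqrt{d}\,,\,(mT)^{1/3}B^{2/3}\big\}\Big)
\]
Suppose instead that $W\in[T]$ is given, and that the comparators are the points with $\sum_{t\in I}g_t(\theta)\leq0$ for every interval $I$ of length $W$. Then the same holds with $V\in\tO(\sqrt{T}+W)$.
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thlow}
There is a constant $c>0$ with the following property. Let $B\geq2$ be even and let $m=2$. Suppose that, on every fixed sequence that has a comparator of burst at most $B$, an algorithm has, with probability at least $1-1/T$, violation at most $\bar V$ and regret at most $\bar R\geq0$ against all such comparators. Then $\max\{\bar R+1,\bar V\}\geq cX$, where:
\begin{enumerate}
\item $X=B\sqrt{\ln N}$ in the setting of Theorem \ref{thexp}, for some $\cH$, if $N\geq2^{12}$ and $T\geq B\log_2N$;
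\item $X=\Phi^{1/6}T^{1/3}B^{2/3}$ in the setting of Theorem \ref{thmix}, for some $\cH$ and $\vartheta$, if $T\geq200B\Phi$;
\item $X=\min\{B\sqrt d,T^{1/3}B^{2/3}\}$ in the setting of Theorem \ref{thoco}, for a ball $\cK$, if $d\geq12$ and $T\geq200B$.
\end{enumerate}
This holds with full information. In the first two cases $K=2$ and the constraints express statistical parity between two groups that arrive alternately.
\end{theorem}

Hence, for constant $K$ and $m\geq2$ and in these ranges, we have determined the best possible maximum of regret and violation up to logarithmic factors. For Theorems \ref{thexp} and \ref{thmix} this is so when $B\geq U$. For Theorem \ref{thoco} no such condition is needed, since regret $\Omega(\sqrt T)$ is unavoidable even without constraints.

\section{The Meta-Algorithm}\label{algsec}

This section describes \alg\ in an abstract form, which Section \ref{redsec} applies to each of our problems. The pseudocode is in Appendix \ref{pseudo} and the analysis is in Appendix \ref{analysis}.

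\subsection{Definitions}

\alg\ works on a compact convex set $\cZ_0$ in a finite-dimensional space with norm $\|\cdot\|$. Each $z\in\cZ_0$ specifies a policy. We have two continuous, convex, non-negative functions $\Omega$ and $\Psi$ on $\cZ_0$, where $\Psi$ is strongly convex in $\|\cdot\|$. Writing $\Omega'$ for the directional derivative, the Bregman divergence of $\Omega$ is:
\[
E(z,z'):=\Omega(z)-\Omega(z')-\Omega'(z';z-z')
\]
We have positive parameters $\eta$, $\rho$, $\Gamma$ and $\bB$, from which we define:
\[
\kappa:=\sqrt{\Gamma/\ln(m+1)}~~~~~;~~~~~\Theta:=2\Big(\rho+\bB+3\sqrt{\Gamma\ln(m+1)}\Big)
\]
A \emph{price} is an element $\lambda$ of $\Delta:=\Delta_{\{0,\dots,m\}}$. For $u\in\mathbb{R}^m$ we write $\ip{\lambda}{u}:=\sum_{j\in[m]}\lambda_ju_j$, so that the coordinate $0$ is not used.

Let $z_t$ be the point played on trial $t$ and let $D_0:=0$. At the end of trial $t$ a \emph{ledger} supplies affine estimates $\hl_t:\cZ_0\to\mathbb{R}$ and $\hg_t:\cZ_0\to\mathbb{R}^m$, a compact convex set $\cZ_t\subseteq\cZ_{t-1}$, a function $D_t:\cZ_t\to[0,\bB]^m$ and a number $\varepsilon_t\geq0$. These must satisfy the following for all $z,z'\in\cZ_t$.
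\begin{itemize}
\item[(P1)] Each coordinate of $D_t$ is convex, and $\|D_t(z)-D_t(z')\|_\infty\leq\|z-z'\|$.
\item[(P2)] $D_t(z)\geq D_{t-1}(z)+\hg_t(z)$.
\item[(P3)] $\ell_t(a_t)-\hl_t(z)$ and every coordinate of $g_t(a_t)-\hg_t(z)$ are at most $\varepsilon_t+E(z,z_t)/\eta$.
\end{itemize}
One should think of $D_t(z)$ as the backlog of $z$, and of $\cZ_t$ as the candidates that have passed every audit so far.

\subsection{The Construction of the Policy}

\alg\ maintains a weight $w$, initially $1/\Theta$, and a vector $Q\in\mathbb{R}^m$, initially $0$. Using their values at the end of trial $t$, or their initial values if $t=0$, define on $\Delta\times\cZ_t$:
\begin{align*}
C_t(\lambda,z)&:=\ip{\lambda}{Q-D_t(z)}+\kappa H(\lambda)-\Psi(z)/\kappa\\
F_t(\lambda,z)&:=\sum_{s\in[t]}\big(\ell_s(a_s)-\hl_s(z)\big)+w\,C_t(\lambda,z)-(1+w)\,\Omega(z)/\eta
\end{align*}
On trial $t$ we let $(\lambda_t,z_t)$ maximise $F_{t-1}$ over $\Delta\times\cZ_{t-1}$, and we act according to $z_t$. The key fact is that $C_t$ is jointly concave: by (P1) the curvature of its first term is dominated by that of the other two. If $\cZ_t$ ever becomes empty we switch to a fixed policy, which in the bandit problem is the uniform one.

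\subsection{The Update}

At the end of trial $t$ we add $g_t(a_t)$ to $Q$. If now $\max_jQ_j\geq\Theta$ then we \emph{close the epoch}, which means that we reset $Q$ to $0$ and double $w$. The ledger is never reset.

\subsection{Results}

A trial raises the maximum of $F$ by at most $(1+w)\varepsilon_t$, whilst closing an epoch lowers it by at least $w\Theta/2$. This leads to the following guarantee, which is Lemma \ref{lemmaster}. Suppose that some $z^*\in\cZ_T$ satisfies:
\begin{equation}\label{eqcomp}
\Psi(z^*)\leq\Gamma~~~~~;~~~~~\Omega(z^*)/\eta+\sum_{t\in[T]}\varepsilon_t\leq\rho
\end{equation}
If $i$ epochs are closed in total then:
\begin{equation}\label{eqmaster}
\sum_{t\in[T]}\big(\ell_t(a_t)-\hl_t(z^*)\big)\leq\rho+1-2^{i-1}~~~~~;~~~~~V\leq(i+1)(\Theta+1)
\end{equation}
The first inequality bounds the regret. Since the regret is at least $-T$ it also bounds $i$, and hence $V$.

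\section{Reductions}\label{redsec}

We now construct a ledger for each problem, and so prove Theorems \ref{thexp} to \ref{thoco}.

\subsection{Bandit Feedback}\label{bansec}

We may assume that $U\leq T$, as otherwise Theorems \ref{thexp} and \ref{thmix} are trivial. Each $z$ will contain a mixture $\theta$, and we play $p_t:=\theta_t(x_t,\cdot)$. Set:
\[
\Omega(z):=\KL{\theta}{\vartheta}~~~;~~~\eta:=U/(KT)~~~;~~~\rho:=9U~~~;~~~\bB:=B+2U(1+\ln(mT))
\]
so that $E(z,z')=\KL{\theta}{\theta'}$ and $(\Phi+\ln(3/\delta))/\eta=U$. We use the implicit exploration estimates of \cite{Neu15}. With $\iota_t:=1/(p_t(a_t)+\eta)$ these are:
\[
\hl_t(\theta):=\ell_t(a_t)\,\theta(x_t,a_t)\,\iota_t~~~~~;~~~~~\hg_{t,j}(\theta):=(1+g_{t,j}(a_t))\,\theta(x_t,a_t)\,\iota_t-1
\]
By Lemma \ref{lemstab}, (P3) holds with $\varepsilon_t:=4\eta\iota_t$. By Lemma \ref{lemconc}, with probability at least $1-\delta$ the following hold for all $\theta$ with $\KL{\theta}{\vartheta}\leq\Phi$, all $j\in[m]$ and all intervals $I$:
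\begin{equation}\label{eqgood}
\sum_{t\in[T]}\iota_t\leq2KT~~~;~~~\sum_{t\in[T]}(\hl_t(\theta)-\ell_t(\theta))\leq U~~~;~~~\sum_{t\in I}(\hg_{t,j}(\theta)-g_{t,j}(\theta))\leq\bB-B
\end{equation}
Assume this event and take any comparator $\theta^*$. The sequence $\hg_t(\theta^*)$ has burst at most $\bB$. The second part of Equation \eqref{eqcomp} holds since $\Phi/\eta+8\eta KT\leq9U$. So it remains only to build a ledger with (P1) and (P2) in which $\theta^*$ extends to some $z^*\in\cZ_T$ with $\Psi(z^*)\leq\Gamma$. Equations \eqref{eqmaster} and \eqref{eqgood} will then give:
\begin{equation}\label{eqfinal}
-T\leq R(\theta^*)\leq10U+1-2^{i-1}~~~\text{and hence}~~~V\in\cO\Big(\big(\bB+\sqrt{\Gamma\ln(m+1)}\big)\ln T\Big)
\end{equation}

\subsection{Single Experts}\label{expsec}

Let $\vartheta$ be uniform and $\cZ_0:=\Delta_{\cH}$. Let $D_t(e)$ be the backlog of the sequence $\hg_t(e)$, and discard $e$ permanently as soon as a coordinate of $D_t(e)$ exceeds $\bB$. Let $\cZ_t$ be the set of mixtures of the experts that survive trial $t$, and let $D_t(\theta):=\sum_e\theta(e)D_t(e)$. Take:
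\[
\|\cdot\|:=\bB\|\cdot\|_1~~~~~;~~~~~\Psi(\theta):=\bB^2\KL{\theta}{\vartheta}~~~~~;~~~~~\Gamma:=\bB^2\ln N
\]
(P1) holds because the surviving backlogs lie in $[0,\bB]^m$. (P2) holds for each expert and hence for mixtures. A comparator $e$ is never discarded and has $\Psi(e)=\Gamma$. Equation \eqref{eqfinal} now gives Theorem \ref{thexp}.

In this case \alg\ is a coupled pair of exponential weight rules. With $1/\eta':=(1+w)/\eta+w\bB^2/\kappa$, the maximiser of $F_t$ satisfies, for surviving $e$ and for $j\in[m]$:
\[
\theta(e)\propto\exp\Big(-\eta'\sum_{s\in[t]}\hl_s(e)-\eta'w\ip{\lambda}{D_t(e)}\Big)~~~~~;~~~~~\frac{\lambda_j}{\lambda_0}=\exp\Big(\frac{Q_j-D_{t,j}(\theta)}{\kappa}\Big)
\]
The softmax is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, so these two maps have $\|\cdot\|_1$ Lipschitz constants at most $\kappa/\bB$ and $\bB/(2\kappa)$. Applying them in turn takes time $\cO(Nm)$ and at least halves the distance of $\lambda$ from the solution. Our theorems are stated for the exact maximiser.

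\subsection{Mixtures}\label{mixsec}

The backlog of a mixture is convex in $\theta$, but its Lipschitz constant can be of order $T$. We therefore cut time into blocks and treat the backlog at the start of each block as a separate variable.

We describe the construction in a form that can be reused. Suppose that $\theta$ ranges over a compact convex set on which $\Omega$ is strongly convex in a norm $|\cdot|$, and that each coordinate of $\hg_t$ is $\iota_t$-Lipschitz in this norm. Take $L$ with $\iota_t\leq L$ for all $t$. Trial $1$ starts a block. A later trial starts a block if adding it to the current block would take that block's sum of the values $\iota_s$ above $L$. A point of $\cZ_0$ is $z=(\theta,b)$, where $b=(b_1,\dots,b_T)$ and each $b_t\in[0,\bB]^m$. Define:
\[
D_t(z):=\begin{cases}[b_t+\hg_t(\theta)]_+&\text{if $t$ starts a block}\\ [D_{t-1}(z)+\hg_t(\theta)]_+&\text{otherwise}\end{cases}
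\]
Let $\cZ_t$ consist of those $z\in\cZ_{t-1}$ with $D_t(z)\in[0,\bB]^m$ and, if $t$ starts a block, with $D_{t-1}(z)\leq b_t$. Take:
\[
\|z\|:=L|\theta|+\|b\|_2~~~~~;~~~~~\Psi(z):=2L^2\Omega(\theta)+\|b\|_2^2
\]
Lemma \ref{lemblock} shows that (P1) and (P2) hold. It also shows that any $\theta^*$ for which $\hg_t(\theta^*)$ has burst at most $\bB$ extends to some $z^*\in\cZ_T$ with:
\begin{equation}\label{eqblock}
\Psi(z^*)\leq2L^2\Omega(\theta^*)+\frac{2m\bB^2}{L}\sum_{t\in[T]}\iota_t
\end{equation}

In the bandit problem take $|\cdot|:=\|\cdot\|_1$. The values $\iota_t\leq1/\eta$ of Section \ref{bansec} are valid Lipschitz constants, since $|\theta(x,a)-\theta'(x,a)|\leq\|\theta-\theta'\|_1/2$. Choose:
\[
L:=(mKT\bB^2/\Phi)^{1/3}~~~~~;~~~~~\Gamma:=6L^2\Phi
\]
We have $L\geq1/\eta$ because $KT/\Phi\geq1/\eta^2$ and $\bB\geq U\geq1/\eta\geq1$. Equations \eqref{eqgood} and \eqref{eqblock} give $\Psi(z^*)\leq\Gamma$. Since $B+U\leq2T$, Equation \eqref{eqfinal} gives Theorem \ref{thmix}.

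The per-trial guarantee of \textsc{Few} can be kept as well. If a target distribution is announced before trial $t$, remove from $\cZ_{t-1}$ the points whose mixture lacks statistical parity with respect to it. This is a linear restriction, and it can only lower the maximum of $F_{t-1}$. Every policy we play then has exact statistical parity, and Theorem \ref{thmix} holds for those of its comparators that have parity for every target.

\subsection{Convex Optimisation}

Each $z$ will determine, affinely, a point $\theta\in\cK$, and we play $a_t:=\theta_t$. Let $\hl_t$ and $\hg_t$ be the linearisations of $\ell_t$ and $g_t$ at $a_t$. They are $1$-Lipschitz and lie below the true functions, so linearising cannot increase a burst or decrease a regret. Fix $\theta_0\in\cK$ and let $\Omega(z):=\|\theta-\theta_0\|_2^2/2\leq1/2$. Then (P3) holds with $\varepsilon_t:=\eta/2$, since $r\leq\eta/2+r^2/(2\eta)$ for all $r$. With $\eta:=1/\sqrt T$ and $\rho:=\sqrt T$ the second part of Equation \eqref{eqcomp} holds. There are three ledgers.
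\begin{itemize}
\item Use Section \ref{mixsec} with the Euclidean norm, $\iota_t:=1$, $\bB:=B$ and $L:=(mTB^2)^{1/3}$. By Equation \eqref{eqblock} we can take $\Gamma:=3L^2$.
\item Use Section \ref{expsec}, taking as experts a $1/T$-net of $\cK$ of size between $2$ and $(3T)^d$ (with repetition if necessary). Here $z$ is a distribution on the net, $\theta$ is its mean, and $\Psi(z):=\bB^2\KL{z}{\vartheta}$. Moving a comparator to the net changes its linearised burst and regret by at most $1$. So we can take $\bB:=B+1$ and $\Gamma:=\bB^2d\ln(3T)$.
\item For windows let $\cZ_0:=\cK$ and $\bB:=W$, and let $D_t(\theta)$ be the backlog of the sequence $\hg_t(\theta)$. Let $\cZ_t$ consist of those $\theta\in\cZ_{t-1}$ with $D_t(\theta)\in[0,W]^m$ and, if $t\geq W$, with $\sum_{s=t-W+1}^t\hg_s(\theta)\leq0$. On $\cZ_t$, deleting the first $W$ terms of a suffix does not decrease its sum. So each coordinate of $D_t$ is a maximum of sums of fewer than $W$ terms, and (P1) holds in the norm $W\|\cdot\|_2$. (P2) is immediate. Every comparator lies in $\cZ_T$, by the same observation and $\hg_t\leq1$. Take $\Psi:=W^2\Omega$ and $\Gamma:=W^2$.
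\end{itemize}
In each case Equation \eqref{eqmaster} gives $-T\leq R(\theta^*)\leq\sqrt T+2-2^{i-1}$, and hence $V\in\tO(\sqrt T+\bB+\sqrt\Gamma)$. Choosing the better of the first two ledgers in advance proves Theorem \ref{thoco}.

\subsection{Statistical Parity and Equalized Odds}\label{fairsec}

For the first kind of feedback we use two constraints for each $(y,c,a)$, whose values on action $a'$ are:
\[
\pm\ind{y_t=y}\,(\chi_t(c)-\bar\chi_{t,y}(c))\,(\ind{a'=a}-1/K)
\]
and we add the uniform expert to $\cH$. For one-sided feedback we use two constraints for each $(y,c)$:
\[
\pm\ind{y_t=y}\,(\chi_t(c)-\mu(y,c))\,\ind{a'=\text{accept}}
\]
and we add the expert that always rejects. In both cases Learner can compute $g_t(a_t)$, and the added expert has burst $0$.

By Lemma \ref{lemdisp}, the disparity of any sequence is within $B(2+\ln T)$ of the largest absolute prefix sum of its constraint values. So an expert with disparity at most $B$ has burst at most $\min\{T,2B(3+\ln T)\}$, and Learner's disparity is at most $V+B(2+\ln T)$. Theorem \ref{thfair} now follows from Theorem \ref{thexp}.

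\appendix

\section{Additional Related Work}\label{related}

The works \cite{BLRWW19,CGS21,SRCV19} obtain group fairness online by assuming that the individuals are stochastic. In particular, \cite{BLRWW19} treats one-sided feedback and requires each deployed policy to be approximately fair on the population. It also shows how to turn misclassification under one-sided feedback into a bandit loss, by giving rejection a constant loss, and this applies to Theorem \ref{thfair}.

For general long-term constraints, \cite{CCMRG22} obtains bounds of order $T^{3/4}$ for stochastic constraints without strict feasibility, and a constant fraction of the optimal reward for strictly feasible adversarial constraints. The work \cite{YLL26} removes the Slater condition from the square-root bounds for stochastic convex constraints, but in the adversarial case its comparator is feasible on every trial. The bounds of \cite{SKCMG26} depend on how far the constraints are from stationary. The work \cite{SMS25} has a bound that is additive in the comparator's total consumption, for non-negative constraints. Neither of these last two measures allows cancellation between trials, so each can be linear in $T$ when the burst is constant.

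Bursts and backlogs come from queueing theory \cite{Cruz91}, and conditions of this kind on a comparator appear in \cite{LM18,LDPSM19,SV24}. Our doubling of $w$ is a discrete form of the exponential potential that \cite{SV24} uses to avoid a Slater condition. Our estimates and the supermartingale in Lemma \ref{lemconc} are from \cite{Neu15}, and Lemma \ref{lemtrial} is the usual step in the analysis of follow-the-regularised-leader. To our knowledge the joint maximisation over prices and backlogs, the resulting bounds and the matching lower bounds are new.

Our results have limitations. \alg\ must be given $B$. It handles the experts explicitly, so it does not inherit the efficiency of \textsc{Few} on exponentially large classes, and the ledger that gives $B\sqrt d$ is exponential in $d$. We have not determined the best dependence on $K$ and $m$, or the best violation for mixtures under bandit feedback when $B<U$.

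\section{Pseudocode}\label{pseudo}

Initialise $w\gets1/\Theta$ and $Q\gets0$. On trial $t$, provided that $\cZ_{t-1}$ is non-empty:
\begin{enumerate}
\item $(\lambda_t,z_t)\gets$ a maximiser of $F_{t-1}$ over $\Delta\times\cZ_{t-1}$.
\item Choose $a_t$ according to $z_t$ and receive the feedback.
\item Obtain $\hl_t$, $\hg_t$, $\cZ_t$ and $D_t$ from the ledger.
\item $Q\gets Q+g_t(a_t)$.
\item If $\max_jQ_j\geq\Theta$ then $Q\gets0$ and $w\gets2w$.
\end{enumerate}

\section{Analysis}\label{analysis}

The lemmas of this appendix and the next are proved in Appendix \ref{proofs}.

\subsection{The Potential}

Assume that $\cZ_T$ is non-empty. Let $F_t^-$ be defined as $F_t$ is, but with the values that $w$ and $Q$ have between steps 4 and 5 of trial $t$. So $F_t=F_t^-$ unless an epoch is closed. The maxima of both functions are taken over $\Delta\times\cZ_t$.

\begin{lemma}\label{lemconcave}
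For any value of $Q$, the function $C_t$ is jointly concave on $\Delta\times\cZ_t$.
\end{lemma}

This lets us bound the effect of one trial.

\begin{lemma}\label{lemtrial}
If $w$ is the weight at the start of trial $t$ then $\max F_t^-\leq\max F_{t-1}+(1+w)\varepsilon_t$.
\end{lemma}

The next lemma uses the fact that the backlogs are at most $\bB$.

\begin{lemma}\label{lemclose}
If an epoch with weight $w$ is closed on trial $t$ then:
\[
\max F_t\leq\max F_t^--w\big(\Theta-\bB-2\kappa\ln(m+1)\big)
\]
\end{lemma}

Summing these two lemmas over the trials yields the guarantee of Section \ref{algsec}.

\begin{lemma}\label{lemmaster}
If $z^*\in\cZ_T$ satisfies Equation \eqref{eqcomp} then Equation \eqref{eqmaster} holds.
\end{lemma}

\subsection{The Ledgers}

\begin{lemma}\label{lemstab}
The estimates of Section \ref{bansec} satisfy (P3) with $\varepsilon_t=4\eta\iota_t$.
\end{lemma}

\begin{lemma}\label{lemconc}
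Equation \eqref{eqgood} holds with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lemblock}
In Section \ref{mixsec} the sets $\cZ_t$ are compact and convex, $\Psi$ is strongly convex in $\|\cdot\|$, and (P1) and (P2) hold. If $\hg_t(\theta^*)$ has burst at most $\bB$ then some $z^*=(\theta^*,b^*)\in\cZ_T$ satisfies Equation \eqref{eqblock}.
\end{lemma}

\begin{lemma}\label{lemdisp}
Suppose that the drift is at most $B$. For either family of constraints in Section \ref{fairsec}, the disparity of any sequence $u_1,\dots,u_T\in\Delta_{\cA}$ is within $B(2+\ln T)$ of $\max_{\tau,j}|\sum_{t\in[\tau]}\sum_{a}u_t(a)g_{t,j}(a)|$.
\end{lemma}

\section{Analysis for the Lower Bounds}

Here we prove Theorem \ref{thlow}. Let $Y:=B/2$, and take integers $n\geq12$ and $L\geq Y$ with $2nL\leq T$. The first $2nL$ trials are split into $n$ \emph{cycles}, each consisting of two halves of length $L$. Let $o_t:=1$ in first halves and $o_t:=-1$ in second halves. The two constraints are $\pm q_t(a)$, where $q_t$ is as follows.

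For the first two cases the actions are $\pm1$, the group on trial $t$ is $(-1)^t$, the context is $t$, and $q_t(a):=(-1)^ta$. After an even number of trials, the sum of $q_t(a_t)$ is twice the difference between the numbers of members of the two groups who were given $+1$. There is an expert for each $\nu\in\{\pm1\}^n$, and $\vartheta$ is uniform. The expert $\nu$ plays $(-1)^to_t\nu_k$ in cycle $k$ and plays $+1$ after the last cycle. For $\sigma\in\{\pm1\}^n$ let $\theta_\sigma$ be the product distribution under which $\nu_k$ has mean $-\sigma_kY/L$. Bounding relative entropy by $\chi^2$-divergence in each coordinate gives $\KL{\theta_\sigma}{\vartheta}\leq nY^2/L^2$. If $L=Y$ then $\theta_\sigma$ is a single expert.

For the third case let $n\leq d$ and let $\cK$ be the ball of radius $1/2$ about the origin. In cycle $k$ let $q_t(a)$ be $o_t$ times the $k$-th coordinate of $a$, and after the last cycle let $q_t:=0$. Let $\theta_\sigma:=-(Y/L)\sigma$, padded with zeros. This lies in $\cK$ if $L\geq B\sqrt n$.

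In every case the prefix sums of $q_t(\theta_\sigma)$ lie in $[-Y,Y]$, so $\theta_\sigma$ has burst at most $B$. The prefix sum equals $-\sigma_kY$ in the middle of cycle $k$ and $0$ at its end.

We now define the losses. Take $v\in[Y,Y\sqrt{n/12}]$ and let $h:=\lceil v/Y\rceil$. Draw $\sigma$ uniformly, and independently draw $\xi_0$ uniformly from the $2h+1$ multiples of $1/h$ in $[-1,1]$. Let $\xi_k$ be $\xi_{k-1}+\sigma_k/h$ clipped to $[-1,1]$. Set:
\[
\ell_t(a):=(1-\xi\,q_t(a))/2
\]
where $\xi$ is $\xi_{k-1}$ in the first half of cycle $k$, is $\xi_k$ in its second half, and is $0$ after the last cycle.

\begin{lemma}\label{lemlow}
If Learner surely keeps every prefix sum of $q_t(a_t)$ in $[-v,v]$ then $\mathbb{E}[R(\theta_\sigma)]\geq nY^2/(24v)$.
\end{lemma}

Take $v:=Y\sqrt{n/12}$. If $\bar V>v$ then $\bar V\geq B\sqrt n/7$. Otherwise we modify the algorithm, using the fact that each $q_t$ is known in advance. From the first trial on which its action would take the prefix sum outside $[-v,v]$, we instead play any action that keeps the sum inside. Such an action exists since $v\geq1$. On each fixed sequence, with probability at least $1-1/T$, nothing is changed and the regret is at most $\bar R$. So the modified algorithm has expected regret at most $\bar R+1$, and Lemma \ref{lemlow} gives $\bar R+1\geq B\sqrt n/14$. In either event:
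\[
\max\{\bar R+1,\bar V\}\geq B\sqrt n/14
\]
It remains to choose $n$ and $L$ in the three cases.
\begin{enumerate}
\item Take $n:=\lfloor\log_2N\rfloor$ and $L:=Y$, repeating experts if $N>2^n$.
\item Take $n:=\lfloor(T\sqrt\Phi/(2B))^{2/3}\rfloor\geq12\Phi$ and $L:=\lceil Y\sqrt{n/\Phi}\rceil\leq B\sqrt{n/\Phi}$, so that $nY^2/L^2\leq\Phi$.
\item Take $n:=\min\{d,\lfloor(T/(4B))^{2/3}\rfloor\}$ and $L:=\lceil B\sqrt n\rceil\leq2B\sqrt n$.
\end{enumerate}
Each choice has $n\geq12$, $L\geq Y$ and $2nL\leq T$, and makes $B\sqrt n$ at least a constant multiple of $X$. This proves Theorem \ref{thlow}.

\section{Proofs}\label{proofs}

\subsection{Lemma \ref{lemconcave}}

Take $(\lambda,z)$ and $(\lambda',z')$ in $\Delta\times\cZ_t$, and let $(\bar\lambda,\bar z)$ be their combination with weights $\alpha$ and $1-\alpha$. Since $\bar\lambda\geq0$ and $D_t$ has convex coordinates:
\begin{align*}
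\ip{\bar\lambda}{D_t(\bar z)}&\leq\ip{\bar\lambda}{\alpha D_t(z)+(1-\alpha)D_t(z')}\\
&=\alpha\ip{\lambda}{D_t(z)}+(1-\alpha)\ip{\lambda'}{D_t(z')}-\alpha(1-\alpha)\ip{\lambda-\lambda'}{D_t(z)-D_t(z')}
\end{align*}
By (P1) the last inner product is at most $\|\lambda-\lambda'\|_1\|z-z'\|$ in absolute value. Using the strong convexity of $-H$ and $\Psi$, we see that $C_t(\bar\lambda,\bar z)-\alpha C_t(\lambda,z)-(1-\alpha)C_t(\lambda',z')$ is at least:
\[
\alpha(1-\alpha)\Big(\frac\kappa2\|\lambda-\lambda'\|_1^2+\frac1{2\kappa}\|z-z'\|^2-\|\lambda-\lambda'\|_1\|z-z'\|\Big)\geq0
\]

\subsection{Lemma \ref{lemtrial}}

Write $F_{t-1}=G-\beta\Omega$ with $\beta:=(1+w)/\eta$. By Lemma \ref{lemconcave}, and since the estimates are affine, $G$ is concave. Take any $(\lambda,z)\in\Delta\times\cZ_t$, and for $\alpha\in(0,1]$ let $(\bar\lambda,\bar z):=\alpha(\lambda,z)+(1-\alpha)(\lambda_t,z_t)$. By concavity and the optimality of $(\lambda_t,z_t)$:
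\[
\alpha\big(G(\lambda,z)-G(\lambda_t,z_t)\big)\leq G(\bar\lambda,\bar z)-G(\lambda_t,z_t)\leq\beta\big(\Omega(\bar z)-\Omega(z_t)\big)
\]
Dividing by $\alpha$ and letting $\alpha\to0$ shows that $E(z,z_t)$ is finite and that:
\[
F_{t-1}(\lambda,z)\leq\max F_{t-1}-\beta E(z,z_t)
\]
By (P2), then (P3), and since $\lambda\geq0$ and $\sum_{j\in[m]}\lambda_j\leq1$:
\begin{align*}
F_t^-(\lambda,z)-F_{t-1}(\lambda,z)&=\ell_t(a_t)-\hl_t(z)+w\ip{\lambda}{g_t(a_t)-D_t(z)+D_{t-1}(z)}\\
&\leq\ell_t(a_t)-\hl_t(z)+w\ip{\lambda}{g_t(a_t)-\hg_t(z)}\\
&\leq(1+w)\varepsilon_t+\beta E(z,z_t)
\end{align*}
Adding the last two displays gives the result.

\subsection{Lemma \ref{lemclose}}

Take $j$ with $Q_j\geq\Theta$ just before the epoch is closed, and let $\lambda^j$ be the point mass on $j$. For $z\in\cZ_t$ define:
\[
A(z):=\sum_{s\in[t]}\big(\ell_s(a_s)-\hl_s(z)\big)-w\Psi(z)/\kappa-(1+w)\Omega(z)/\eta
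\]
Since $D_{t,j}(z)\leq\bB$ we have $F_t^-(\lambda^j,z)\geq A(z)+w(\Theta-\bB)$. After the epoch is closed $Q$ is $0$ and the weight is $2w$. As $D_t$, $\Psi$ and $\Omega$ are non-negative and $H\leq\ln(m+1)$, we then have $F_t(\lambda,z)\leq A(z)+2w\kappa\ln(m+1)$ for every $\lambda$. Combining the two inequalities gives the result.

\subsection{Lemma \ref{lemmaster}}

Let $w_0:=1/\Theta$, let $w:=2^iw_0$ be the final weight, and write $S:=\kappa\ln(m+1)=\Gamma/\kappa$, so that $\Theta=2(\rho+\bB+3S)$. We have $\max F_0\leq w_0S$. The weights never decrease, and those of the closed epochs sum to $w-w_0$. So Lemmas \ref{lemtrial} and \ref{lemclose} give:
\[
\max F_T\leq w_0S+(1+w)\sum_{t\in[T]}\varepsilon_t-(w-w_0)(\Theta-\bB-2S)
\]
Let $\hat R:=\sum_t(\ell_t(a_t)-\hl_t(z^*))$. Evaluating $F_T$ at $z^*$ and the point mass on the coordinate $0$ gives:
\[
\max F_T\geq\hat R-wS-(1+w)\Omega(z^*)/\eta
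\]
Hence, by Equation \eqref{eqcomp}:
\[
\hat R\leq\rho+w(\rho+\bB+3S-\Theta)+w_0(\Theta-\bB-S)\leq\rho-w\Theta/2+1=\rho+1-2^{i-1}
\]
For the violation, note that no coordinate of $Q$ ever exceeds $\Theta+1$, and that any prefix of the trials consists of at most $i$ whole epochs and a prefix of one more.

\subsection{Lemma \ref{lemstab}}

Let $p:=p_t(a_t)$, $p':=\theta(x_t,a_t)$ and $r:=[p-p']_+$. We have:
\[
\ell_t(a_t)-\hl_t(\theta)=\ell_t(a_t)(1-p'\iota_t)~~~~~;~~~~~g_{t,j}(a_t)-\hg_{t,j}(\theta)=(1+g_{t,j}(a_t))(1-p'\iota_t)
\]
Since $1-p'\iota_t=\iota_t(\eta+p-p')$, both are at most $2\iota_t(\eta+r)$.

By the data processing inequality, $\KL{\theta}{\theta_t}$ is at least the relative entropy between Bernoulli distributions with means $p'$ and $p$. If $p=1$ and $r>0$ then this is infinite. If $p<1$ then, as a function of $p'$, it vanishes to first order at $p$ and has second derivative at least $1/p$ on $(0,p]$. So in all cases $\KL{\theta}{\theta_t}\geq r^2/(2p)\geq\iota_tr^2/2$. As $2r\leq2\eta+r^2/(2\eta)$, we conclude that:
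\[
2\iota_t(\eta+r)\leq4\eta\iota_t+\KL{\theta}{\theta_t}/\eta
\]

\subsection{Lemma \ref{lemconc}}

Let $f_t:\cH\times\cA\to[0,1]$ be determined before $a_t$ is drawn. Writing $u:=\eta f_t(e,a_t)/p_t(a_t)$, we have $\eta f_t(e,a_t)\iota_t\leq u/(1+u)\leq\ln(1+u)$. So the conditional expectation of $\exp(\eta f_t(e,a_t)\iota_t)$ is at most $1+\eta\sum_af_t(e,a)$. Fix $s\in[T]$ and define:
\[
X_\tau(e):=\sum_{t=s}^\tau\Big(f_t(e,a_t)\iota_t-\sum_{a\in\cA}f_t(e,a)\Big)
\]
Then $\sum_e\vartheta(e)\exp(\eta X_\tau(e))$ is a non-negative supermartingale that starts at $1$. By Ville's inequality it stays at most $1/\delta'$ with probability at least $1-\delta'$. On that event Jensen's inequality gives, for all $\tau$ and $\theta$:
\[
\eta\sum_e\theta(e)X_\tau(e)\leq\KL{\theta}{\vartheta}+\ln\sum_e\vartheta(e)\exp(\eta X_\tau(e))\leq\KL{\theta}{\vartheta}+\ln(1/\delta')
\]
We apply this in three ways.
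\begin{itemize}
\item With $f_t:=1$, $s:=1$ and $\delta':=\delta/3$ it gives $\sum_t\iota_t\leq KT+U\leq2KT$.
\item With $f_t(e,a):=e(x_t,a)\ell_t(a)$, $s:=1$ and $\delta':=\delta/3$ it gives the second part of Equation \eqref{eqgood}.
\item For each $j$ and $s$ take $f_t(e,a):=e(x_t,a)(1+g_{t,j}(a))/2$ and $\delta':=\delta/(3mT)$. The terms of $X_\tau(e)$ are then $(\hg_{t,j}(e)-g_{t,j}(e))/2$. So the sum in the third part is at most $2(U+\ln(mT)/\eta)$, which is at most $\bB-B$ since $1/\eta\leq U$.
\end{itemize}
A union bound completes the proof.

\subsection{Lemma \ref{lemblock}}

The positive part is convex, non-decreasing and $1$-Lipschitz. So, by induction along the block containing $t$, each coordinate of $D_t$ is convex and:
\[
\|D_t(z)-D_t(z')\|_\infty\leq\|b_s-b'_s\|_\infty+|\theta-\theta'|\sum_{r=s}^t\iota_r\leq\|z-z'\|
\]
where $s$ is the first trial of the block. This is (P1). It also shows that $\cZ_t$ is cut out of $\cZ_{t-1}$ by continuous convex inequalities, so it is compact and convex. (P2) is immediate inside a block, and at the start of a block it follows from $b_t\geq D_{t-1}(z)$. The strong convexity of $\Psi$ follows from that of $\Omega$ and the inequality $L^2|\theta-\theta'|^2+\|b-b'\|_2^2\geq\|z-z'\|^2/2$.

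Now let $d_t\in[0,\bB]^m$ be the backlog of the sequence $\hg_t(\theta^*)$. Set $b^*_t:=d_{t-1}$ if $t$ starts a block and $b^*_t:=0$ otherwise. Then $D_t(z^*)=d_t$ for all $t$, so $z^*\in\cZ_T$. Let $n$ be the number of blocks. The values $\iota_t$ sum to more than $L$ over any two consecutive blocks, so $(n-1)L\leq2\sum_t\iota_t$. Since $b^*_1=0$ we have $\|b^*\|_2^2\leq(n-1)m\bB^2$, which gives Equation \eqref{eqblock}.

\subsection{Lemma \ref{lemdisp}}

Fix $y$, $c$ and $a$, and renumber the trials with label $y$ as $1,2,\dots$. Write $\chi_i$, $u_i$ and $\mu$ for $\chi_i(c)$, $u_i(a)$ and $\mu(y,c)$, and let $\bar\chi_k$ be the mean of $\chi_1,\dots,\chi_k$. The drift bound gives $|\bar\chi_k-\mu|\leq B/k$. Since $\sum_{i\in[k]}(\chi_i-\bar\chi_k)=0$, the signed disparity after $k$ of these trials is:
\[
\sum_{i\in[k]}(\chi_i-\bar\chi_k)u_i=\sum_{i\in[k]}(\chi_i-\bar\chi_k)(u_i-1/K)
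\]
For the first family the prefix sum is $\sum_{i\in[k]}(\chi_i-\bar\chi_i)(u_i-1/K)$. It differs from the signed disparity by at most:
\[
\sum_{i\in[k]}|\bar\chi_i-\bar\chi_k|\leq\sum_{i\in[k]}\Big(\frac Bi+\frac Bk\Big)\leq B(2+\ln T)
\]
For the second family it suffices to take $a$ to be acceptance, as the two actions have opposite signed disparities. The prefix sum is $\sum_{i\in[k]}(\chi_i-\mu)u_i$, which differs from the signed disparity by at most $k|\bar\chi_k-\mu|\leq B$.

\subsection{Lemma \ref{lemlow}}

Call the sum over the trials of $\xi\,q_t(\cdot)$ the \emph{gain}, so that the regret is half of the comparator's gain minus half of Learner's. Let $P_k$ be Learner's prefix sum in the middle of cycle $k$, and let $P$ be its prefix sum at the end of cycle $n$. Summation by parts shows that the gains of Learner and of $\theta_\sigma$ are, respectively:
\[
\xi_nP-\sum_{k\in[n]}(\xi_k-\xi_{k-1})P_k~~~~~;~~~~~Y\sum_{k\in[n]}\sigma_k(\xi_k-\xi_{k-1})=Y\sum_{k\in[n]}|\xi_k-\xi_{k-1}|
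\]
The transition matrix of the walk is symmetric, so every $\xi_k$ is uniform. A step is therefore clipped with probability $1/(2h+1)\leq1/3$, and the expected gain of $\theta_\sigma$ is at least $2nY/(3h)$.

The sign $\sigma_k$ is independent of $(\xi_{k-1},P_k)$. Given this pair, the mean of $\xi_k-\xi_{k-1}$ is zero unless $|\xi_{k-1}|=1$, in which case it has absolute value $1/(2h)$. That case has probability $2/(2h+1)\leq1/h$. Since $|P_k|\leq v$ and $|P|\leq v$, Learner's expected gain is at most $v+nv/(2h^2)$.

Let $r:=v/(hY)$, which lies in $[1/2,1]$. Then:
\[
2\,\mathbb{E}[R(\theta_\sigma)]\geq\frac{nY^2}{v}\Big(\frac{2r}3-\frac{r^2}2\Big)-v\geq\frac{nY^2}{6v}-v\geq\frac{nY^2}{12v}
\]
where the last step uses $v^2\leq nY^2/12$.

\end{document}
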